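# From Data to Solutions: Which Domains Let a Poisson Problem Create New Operators?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic solvers for partial differential equations (PDEs) can be accelerated by choosing their operator library from the problem data. We ask when an exact solution of the Poisson equation needs an operator that the data lack, and show that the answer depends on the shape of the domain. If the boundary is connected and analytic, a nonsingular elementary solution inherits its families of transcendental operators from the source, the boundary data and the equation of the boundary. Only algebraic operations and one outer layer of logarithms or arctangents can be new. On a convex polytope, with the library $\{+,-,\times,\exp,\sin,\cos\}$, exponential data never create sines, but trigonometric data can create exponentials. We determine the form of the created terms and characterize the polytopes on which they occur. All results hold for expressions of any depth and in every dimension $d\ge2$.

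## 1. Introduction

The Poisson equation is the basic model of equilibrium in electrostatics, heat conduction and gravitation. On a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, it reads

$$-\Delta u=f\ \text{ in }\Omega,\qquad Bu=g\ \text{ on }\partial\Omega. \tag{1.1}$$

Here $Bu=u$ (Dirichlet) or $Bu=\partial_\nu u+\kappa u$ (Neumann and Robin), with $\nu$ the outward unit normal and $\kappa\ge0$ a constant.

The finite expression method [2] searches for $u$ among formulas built from a library of operators. Bhatnagar, Liang, Patel and Yang [1] shorten the search by training a language model to predict the operators of $u$ from $f$ and $g$. Their supporting theorem approximates $u$ to accuracy $\delta$ using arithmetic and the operators of $f$, $g$ and the distance to $\partial\Omega$. The approximants grow as $\delta\to0$, so the theorem does not constrain the exact formula that the model is trained to predict.

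The exact formula can in fact need more. On the cube $(0,1)^3$, the Dirichlet data

$$f=0,\qquad g=(1+cx_3)\sin\pi x_1\sin\pi x_2$$

contain no exponential. Yet for the constant $c=e^{\sqrt2\pi}-1$ the solution is $e^{\sqrt2\pi x_3}\sin\pi x_1\sin\pi x_2$. We say that the problem has *created* an operator, and we ask: *which operators can a Poisson problem with a closed-form solution create, and on which domains?*

Our contributions are the following.

1. **Inheritance on analytic domains.** Divide the transcendental operators into the hyperbolic family $\{\exp,\ln\}$ and the circular family $\{\sin,\cos,\tan,\arctan\}$. If $\partial\Omega$ is connected and analytic, a family absent from the data is absent from $u$, except that $\ln$ or $\arctan$ may enter polynomially at the last step (Theorem 3.1). It suffices to know the data near one boundary point.

2. **One-way creation on polytopes.** For the library used in the experiments of [1], the only possible creation on a convex polytope is that of $\exp$ from trigonometric data. The created terms always have the form $c\,e^{\zeta\cdot x}$, as in separation of variables (Theorem 4.1).

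3. **Classification of the polytopes.** We give a geometric condition that is necessary and sufficient for creation (Theorem 4.2). It holds for boxes and equilateral triangles, and fails for regular hexagons and regular tetrahedra.

### 1.1. Related work

Recovery guarantees for symbolic solvers, such as [3], assume that the library can represent the solution. Restrictions on the form of elementary solutions go back to Liouville, whose theorem says that an elementary antiderivative needs only new logarithms. See Rosenlicht [4], Singer [5], and Jaoui and Kirby [6] for its modern development. That theory is local and has no boundary conditions. Theorem 3.1 is a counterpart for (1.1), where $u$ may contain an arbitrarily complicated harmonic summand that leaves no trace in $f$.

The closest results for the Laplacian are those of Borgard and Miller [8], who show that harmonic functions built from real polynomials and $\exp$ are polynomials, and of Miller [9], who extends this to all o-minimal harmonic functions on $\mathbb R^d$. They assume that the solution does not oscillate, whereas we deduce the absence of trigonometric operators from the data. Work on the Khavinson–Shapiro conjecture, such as [10], concerns domains on which *all* polynomial data have polynomial solutions. Bérard [11] and Rowlett et al. [12] relate trigonometric eigenfunctions to the alcoves of crystallographic reflection groups. The class in Theorem 4.2 contains the alcoves and is strictly larger.

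Several tools are borrowed. Varying the constants inside a formula is Liouville's idea, and we justify it by Ax's theorem [7]. Lemma 2.3 is an auxiliary $p$-curvature computation in the manner of Katz [13] and Kontsevich [14], and we prove the form that we need. Lemma 2.4(a) for polynomials is due to Ababou, Baird and Brossard [15]. The alternating sum in Theorem 4.2 is modeled on the eigenfunctions in [11].

## 2. Methodology

We attach to each elementary function a spectrum, which does not depend on how the function is written. We then show that the spectrum controls which operators are needed.

### 2.1. Expressions and Their Phases

An **expression** on a connected open set $U\subset\mathbb R^d$ is a finite list of real-analytic functions $U\to\mathbb R$, called nodes. A function *has* this expression if it is one of the nodes. The list begins with $x_1,\dots,x_d$ and grows by steps of two kinds.

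**Algebraic steps.** We append a function $v$ satisfying $Q(\text{earlier nodes},v)=0$, where $Q$ is a real polynomial and $\partial_vQ\neq0$ throughout $U$. This covers constants, $+,-,\times$, and also division, $\sqrt{\cdot}$ and $|\cdot|$ away from their singularities.

**Gates.** We apply one of the following to an earlier node $v$. Each gate has a *phase* $b$.

| Family | Output | Phase $b$ | $e^b$ |
|---|---|---|---|
| hyperbolic | $e^v,\ e^{-v}$ | $v$ | $e^v$ |
| hyperbolic | $\ln v$, where $v>0$ | $\ln v$ | $v$ |
| circular | $\cos v,\ \sin v$ | $iv$ | $\cos v+i\sin v$ |
| circular | $\arctan v$ | $2i\arctan v$ | $(1+iv)/(1-iv)$ |

Every tree over the library of [1, §3.1] is an expression wherever none of its nodes is singular. An expression is **entire** if it uses only constants and $+,-,\times,\exp,\sin,\cos$. This is the experimental library of [1, §5.1].

Let $R$ be the $\mathbb C$-algebra generated by the nodes, the functions $1/\partial_vQ$ and the functions $e^{\pm b}$. Let $\Lambda$ be the $\mathbb Q$-span of the phases modulo constants. Then $\Lambda=\Lambda^+\oplus\Lambda^-$, where the real (hyperbolic) phases span $\Lambda^+$ and the imaginary (circular) phases span $\Lambda^-$. A subscript $\mathbb C$ denotes the tensor product with $\mathbb C$ over $\mathbb Q$.

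The *defect* of a derivation $\delta$ at a gate is $e^{-b}\delta(e^b)-\delta b$. The partial derivatives have zero defects. Going through the nodes in order gives the following rule.

**(D)** A derivation of $R$ that kills constants is determined by its defects and by $\delta x_1,\dots,\delta x_d$, through a linear recursion with coefficients in $R$.

### 2.2. The Spectrum of an Expression

We use Ax's theorem [7, Theorem 3] in the following form. If analytic functions $b_1,\dots,b_n$ on a connected manifold are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{trdeg}_{\mathbb C}\mathbb C(b_1,\dots,b_n,e^{b_1},\dots,e^{b_n})$ is at least $n$ plus the generic rank of their Jacobian.

**Lemma 2.1.** *Let $\tau:\Lambda\to\mathbb C$ be $\mathbb Q$-linear.*

*(a) There is a unique derivation $V_\tau$ of $R$ that kills $\mathbb C[x]$ and has defect $\tau(b)$ at each gate. The $V_\tau$ commute with one another and with the partial derivatives.*

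*(b) Let $\rho$ be a node, and let $S$ be a connected open piece of $\{\rho=0\}$ on which $\nabla\rho\ne0$. Let $N\subset\Lambda$ consist of the elements that are constant on $S$. Suppose that $V_\tau\rho=0$ and $\tau(N)=0$. If $w\in R$ vanishes on $S$, then so does $V_\tau w$.*

*Proof.* Let $X=U$ in (a) and $X=S$ in (b), and put $m=\dim X$. After shrinking $S$ and relabeling, we may assume $\partial_d\rho\ne0$ on $S$. Then $x_1,\dots,x_m$ are local coordinates on $X$. Let $K$ be the fraction field of $R|_X$. Choose phases $b_1,\dots,b_n$ that form a basis of $\Lambda$ modulo the elements constant on $X$.

Apply Ax's theorem on $X$, and then adjoin coordinates until the Jacobian has rank $m$. Each coordinate that raises the rank also raises the transcendence degree, so $\operatorname{trdeg}K\ge m+n$. Hence the $\mathbb C$-derivations of $K$ form a $K$-space of dimension at least $m+n$. Map this space to $K^{m+n}$ by recording $\delta x_1,\dots,\delta x_m$ and the defects at $b_1,\dots,b_n$.

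Suppose that $\delta$ maps to $(0,\dots,0,\tau(b_1),\dots,\tau(b_n))$. If an integer combination of phases is constant on $X$, the same combination of defects is zero. So $\delta$ has defect $\tau(b)$ at every gate. For $X=U$, rule (D) now determines $\delta$. For $X=S$, it gives

$$\delta(w|_S)=(V_\tau w)|_S+(\delta x_d)\,(\partial_dw)|_S\qquad(w\in R),$$

and taking $w=\rho$ shows that $\delta x_d=0$.

The case $\tau=0$ shows that our map is injective. By the dimension bound it is bijective, so $\delta$ exists. For $X=U$ it preserves $R$ by (D), and we call it $V_\tau$. For $X=S$ we get $(V_\tau w)|_S=\delta(w|_S)$, which is (b).

Finally, the commutator of two derivations with constant defects has zero defects. The commutators in (a) also kill $\mathbb C[x]$, so they vanish by (D). ∎

Each $\tau$ is a linear form on $\Lambda_{\mathbb C}$. Substituting $V_\tau$ for $\tau$ therefore turns a polynomial $A$ on $\Lambda_{\mathbb C}$ into an operator $A(V)$. The **spectrum** of $w\in R$ is

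$$\operatorname{Sp}(w)=\{\lambda\in\Lambda_{\mathbb C}:\ A(\lambda)=0\text{ whenever }A(V)w=0\}.$$

By the uniqueness of $V_\tau$, the spectrum is unchanged if we shrink $U$ or add nodes. Two expressions can be concatenated, so the spectrum depends only on $w$.

Fix a basis $b_1,\dots,b_n$ of $\Lambda$ consisting of phases, and let $V_1,\dots,V_n$ correspond to the dual basis. For $\lambda=\sum\lambda_j\otimes b_j$ and a field automorphism $\sigma$ of $\mathbb C$, put

$$\lambda^*=\sum\lambda_j\otimes\overline{b_j},\qquad \lambda_\sigma=\sum\sigma(\lambda_j)\,b_j .$$

Thus $\lambda_\sigma$ is a function defined up to a constant, and $\lambda\in\Lambda^\pm_{\mathbb C}$ exactly when $\lambda=\pm\lambda^*$. We need four properties.

- **(S1)** $\operatorname{Sp}(w\pm w')\subset\operatorname{Sp}(w)\cup\operatorname{Sp}(w')$.
- **(S2)** $\tau$ vanishes on $\operatorname{Sp}(w)$ if and only if a power of $V_\tau$ kills $w$.
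- **(S3)** If $\lambda\in\operatorname{Sp}(w)$ and $\tau(\lambda)\ne0$, then $\lambda\in\operatorname{Sp}(V_\tau w)$.
- **(S4)** If $\lambda\neq0$, then some $\lambda_\sigma$ is nonconstant.

Properties (S1) and (S3) follow by multiplying polynomials, and (S2) is the Nullstellensatz. For (S4), the span of the vectors $(\sigma(\lambda_j))_j$ is stable under all automorphisms of $\mathbb C$. It therefore contains a nonzero rational vector, and the corresponding combination of the $b_j$ is nonconstant.

### 2.3. Removing Operators

**Lemma 2.2.** *Let $J$ be one family of gates, or both. Let $w$ be a node whose spectrum lies in the span, in $\Lambda_{\mathbb C}$, of the phases of the gates outside $J$. Then near each $x_0\in U$,*

$$w=P(\ell_1(v_1),\dots,\ell_k(v_k)),$$

*where the $v_j$ and the coefficients of the polynomial $P$ have expressions with no gate in $J$. Each $\ell_j$ is $\ln$ or $\arctan$, belongs to $J$, and occurs in the given expression. If the given expression is entire, then $w$ has an entire expression with no gate in $J$.*

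*Proof.* We first make the phases independent. Let $b$ be the first phase of the form $\sum q_jb_j+\text{const}$ with rational $q_j$ and earlier phases $b_j$. We may take these in the family of $b$.

If the gate is $\ln$ or $\arctan$, replace it by an affine step. Otherwise its outputs are polynomials in the real and imaginary parts of the $e^{\pm b_j/M}$, where $M$ is a common denominator of the $q_j$. Near $x_0$ these come from algebraic steps. For real $b_j$ we take a positive $M$th root. For $b_j-b_j(x_0)=i\beta$ we use the simple root $y=\tan(\beta/2M)$ of $\operatorname{Im}[(1+iy)^{2M}e^{-i\beta}]=0$. In an entire expression we instead divide the inputs of the earlier gates by $M$ and recover their old outputs as polynomials. Repeat until the phases form a basis of $\Lambda$.

Next, perturb each gate $j$ in $J$ by a small parameter $t_j$, real for a hyperbolic gate and imaginary for a circular one. The four gates become

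$$e^{\pm(v+t_j)},\qquad \ln v-t_j,\qquad (\cos,\sin)(v+t_j/i),\qquad \arctan v-t_j/(2i).$$

By the implicit function theorem, every node becomes an analytic function of $(x,t)$ near $(x_0,0)$. The derivative $\partial/\partial t_j$ obeys the recursion (D) for $V_j$. Hence each $z\in R$ is perturbed to $z(x;t)=\sum_\alpha t^\alpha V^\alpha z(x)/\alpha!$.

By (S2), only finitely many of the $V^\alpha w$ in this sum are nonzero. We can therefore invert it by the finite sum

$$w(x)=\sum_\alpha\frac{(-t)^\alpha}{\alpha!}\,(V^\alpha w)(x;t). \tag{2.1}$$

Now choose $t_j=t_j(x)$ successively, so that each gate in $J$ keeps the output it has at $x_0$. All perturbed nodes then have expressions with no gate in $J$. Each $t_j(x)$ is an affine function of $v$, $\ln v$ or $\arctan v$, according to the gate, where $v$ is the perturbed input. The real part of (2.1) is the required formula. In the entire case it is entire, and it holds everywhere by analytic continuation. ∎

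### 2.4. Null Functions

A complex-valued analytic function $a$ is **null** if $\nabla a\cdot\nabla a=0$, where the dot product is bilinear.

**Lemma 2.3.** *If $h\in R$ is harmonic and $\lambda\in\operatorname{Sp}(h)$, then $\lambda_\sigma$ and $\lambda^*_\sigma$ are null for every $\sigma$.*

*Proof.* Write

$$\sum_{j,k}(\nabla b_j\cdot\nabla b_k)z_jz_k=\sum_l\gamma_lA_l(z),$$

where the $\gamma_l\in R$ are $\mathbb Q$-linearly independent and the $A_l$ are rational quadratic forms. It suffices to show that each $h_l=A_l(V)h$ is zero. Indeed, each $A_l$ then vanishes at $(\lambda_j)$, hence at $(\sigma(\lambda_j))$. The displayed identity and its version with conjugated coefficients give the two claims.

Choose a finitely generated ring $R_0\subset R$, generated by the generators of $R$ and finitely many constants. Take it large enough to contain $h$, the $\gamma_l$, the coefficients of the $A_l$ and of the recursion (D), and the rationals that express each phase in the basis. It is stable under the $\partial_i$ and the $V_j$.

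For a prime $p$, the map $\partial_i^p$ is a derivation of $R_0/pR_0$ that kills the coordinates and constants. Jacobson's formula $(\partial+c)^p=\partial^p+c^p+\partial^{p-1}(c)$ shows that its defect at a gate is $(\partial_ib)^p$. Since $q^p\equiv q$ for the rationals involved, the recursion (D) gives

$$\partial_i^p\equiv\sum_j(\partial_ib_j)^pV_j\pmod p.$$

Derivations kill $p$th powers modulo $p$, so

$$0=\Delta^ph\equiv\sum_i\partial_i^{2p}h\equiv\sum_l\gamma_l^p\,h_l\pmod p. \tag{2.2}$$

Let $F$ be the fraction field of $R_0$. Let $Y$ be the set of vectors $(y_l)$ over $F$ with the following property: some finitely generated ring $R_1\subset F$ contains $R_0$ and the $y_l$, and $\sum\gamma_l^py_l\in pR_1$ for all large $p$. By (2.2) it is enough to show $Y=0$.

The set $Y$ is an $F$-space. It is stable under every derivation of $F$, because inverting one element makes $R_1$ stable under that derivation. Suppose $Y\ne0$, and take a nonzero $y\in Y$ of minimal support with one entry equal to $1$. By minimality every derivation kills $y$. So its entries are algebraic numbers and lie in a Galois number field $L$.

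Fix $\phi\in\operatorname{Gal}(L/\mathbb Q)$ and suppose that $z=\sum\gamma_l\phi(y_l)$ is nonzero. Adjoin to $R_1$ the integers of $L$, the conjugates of the $y_l$, and $1/z$. By Chebotarev's theorem, infinitely many primes $\mathfrak p$ of $L$ have Frobenius element $\phi^{-1}$. For almost all of them, $z^p\equiv\sum\gamma_l^py_l\equiv0$ modulo $\mathfrak pR_1$, so $\mathfrak pR_1=R_1$.

However, the Nullstellensatz gives a homomorphism from $R_1$ to $\overline{\mathbb Z}[1/M]$, for some $M$, that fixes the integers of $L$. Thus $\mathfrak pR_1=R_1$ for only finitely many $\mathfrak p$. We conclude that $z=0$ for every $\phi$. Summing over $\phi$ gives $\sum\gamma_l\operatorname{Tr}(y_l)=0$. This rational relation is nontrivial because some $y_l=1$, a contradiction. ∎

**Lemma 2.4.**

*(a) A null function that is holomorphic on all of $\mathbb C^d$ is harmonic.*

*(b) Two distinct null functions that agree on a connected analytic hypersurface have opposite normal derivatives there.*

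*(c) Let $\Omega$ be bounded, with connected analytic boundary. Two null functions on a connected neighborhood of $\overline\Omega$ that agree on $\partial\Omega$ are equal.*

*Proof.* (a) The Hessian $H$ satisfies $H\nabla a=0$. So the integral curves of $\nabla a$ are lines, and $\nabla a(x+t\nabla a(x))=\nabla a(x)$ for all $t\in\mathbb C$. Differentiating gives

$$H(x+t\nabla a(x))\,(I+tH(x))=H(x).$$

If $H(x)$ had an eigenvalue $\mu\ne0$, applying this to an eigenvector with $t=-1/\mu$ would give a contradiction. So $H(x)$ is nilpotent and has trace zero.

(b) Locally $a-a'=\rho^kq$, where $\rho$ defines the hypersurface, $k\geq1$, and $q$ does not vanish identically on it. Divide the identity $\nabla(a-a')\cdot\nabla(a+a')=0$ by $\rho^{k-1}$ and restrict to the hypersurface.

(c) We first prove a Hopf lemma. Let $a$ be null and nonconstant, and let $\operatorname{Re}a$ attain its maximum over $\overline\Omega$ at $x_0$. Let $P$, of degree $k$, be the first nonzero Taylor term of $a-a(x_0)$. It is null, hence harmonic by (a). Also $\operatorname{Re}P\ne0$, because $|\nabla\operatorname{Re}P|=|\nabla\operatorname{Im}P|$.

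Since $\operatorname{Re}P$ has mean zero on the unit sphere, it changes sign, so $x_0\in\partial\Omega$. Then $\operatorname{Re}P(y)\le0$ whenever $\nu\cdot y\le0$. It follows that $k$ is odd and $(\nu\cdot y)\operatorname{Re}P(y)\ge0$ everywhere. Orthogonality of spherical harmonics forces $k=1$, and so $\partial_\nu\operatorname{Re}a(x_0)>0$.

Now suppose that $a\ne a'$ agree on $\partial\Omega$. At least one is nonconstant, and their real parts attain their maxima at a common boundary point. There $\partial_\nu\operatorname{Re}(a+a')>0$, which contradicts (b). ∎

## 3. Operator Inheritance on Analytic Domains

We can now show that the creation seen on the cube is impossible on a ball, or on any domain with connected analytic boundary.

**Theorem 3.1.** *Let $\Omega$ be a bounded domain whose boundary is a connected real-analytic hypersurface. Let $u$ solve (1.1) and have an expression on a neighborhood of $\overline\Omega$. Suppose that near some boundary point $\partial\Omega=\{\rho=0\}$ with $\nabla\rho\neq0$, and that $f,g,\rho$ have expressions there. Then the following hold near each point of $\overline\Omega$.*

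1. *If the expressions of $f,g,\rho$ have no circular gate, then $u=P(\arctan v_1,\dots,\arctan v_k)$, where the $v_j$ and the coefficients of the polynomial $P$ have expressions with no circular gate.*
2. *If they have no hyperbolic gate, then $u=P(\ln v_1,\dots,\ln v_k)$, where the $v_j$ and the coefficients have expressions with no hyperbolic gate.*
3. *If they have no gates, then $u$ is a polynomial in logarithms and arctangents of algebraic functions, with algebraic functions as coefficients.*

*The displayed arctangents (logarithms) are absent if the given expression of $u$ has no arctangent (logarithm). If that expression is entire, then $u$ has an entire expression that omits the same families as the data.*

*Proof.* Concatenate the expressions of $f,g,\rho,u$ on a small ball around the given point, and append $\nabla\rho/|\nabla\rho|$ by algebraic steps. Let $S$ be a connected piece of $\partial\Omega$ in the ball, and define $N$ as in Lemma 2.1. Suppose that the phases of the data lie in $\Lambda^\epsilon$, where $\epsilon=\pm$. We will show that

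$$\operatorname{Sp}(u)\subset\Lambda^\epsilon_{\mathbb C}. \tag{3.1}$$

Lemma 2.2 then gives every assertion. For item 3 we use (3.1) with both signs.

Let $\tau$ vanish on $\Lambda^\epsilon$. By (D), $V_\tau$ kills $f$, $g$, $\rho$ and $\nabla\rho/|\nabla\rho|$. The function $V_\tau u$ belongs to the algebra of the expression of $u$ alone, so it is analytic near $\overline\Omega$. It is harmonic, since $\Delta V_\tau u=-V_\tau f=0$.

Suppose that $\tau$ also vanishes on $N$. Lemma 2.1(b), applied to $Bu-g$, gives $BV_\tau u=0$ on $S$. By analyticity this holds on all of $\partial\Omega$. Uniqueness for (1.1) shows that $V_\tau u$ is constant, so $V_\tau^2u=0$. By (S2),

$$\operatorname{Sp}(u)\subset(\Lambda^\epsilon+N)_{\mathbb C}. \tag{3.2}$$

It remains to exclude the phases that are constant on the boundary. Suppose that $\lambda\in\operatorname{Sp}(u)\setminus\Lambda^\epsilon_{\mathbb C}$. Choose $\tau$ vanishing on $\Lambda^\epsilon$ with $\tau(\lambda)\ne0$. By (S3), $\lambda$ lies in the spectrum of the harmonic function $V_\tau u$. So $\lambda_\sigma$ and $\epsilon\lambda^*_\sigma$ are null by Lemma 2.3. Both are analytic near $\overline\Omega$, because $\operatorname{Sp}(u)$ can be computed from the expression of $u$ alone.

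Since $N$ is stable under conjugation, (3.2) gives $\lambda-\epsilon\lambda^*\in N_{\mathbb C}$. Hence the two null functions differ by a constant on $S$, and therefore on $\partial\Omega$. By Lemma 2.4(c) they differ by a constant everywhere. This holds for every $\sigma$, so $\lambda=\epsilon\lambda^*$ by (S4). That contradicts $\lambda\notin\Lambda^\epsilon_{\mathbb C}$ and proves (3.1). ∎

The library of [1] has no arctangent, so within it trigonometric operators are never created on these domains. Three examples show the limits of the theorem.

(1) *The outer layer is needed.* On the unit ball, $\ln(1+|x|^2)$ and $\arctan|x|^2$ have rational sources and constant boundary values.

(2) *The hyperbolic family cannot be split.* On the convex domain $\{e^{x_1}+|x|^2<2\}$, take $\rho=x_1-\ln(2-|x|^2)$, $f=0$ and $g=(2-|x|^2)\cos x_2$. The Dirichlet solution $e^{x_1}\cos x_2$ needs $\exp$. Indeed, its spectrum is $\{x_1\pm ix_2\}$, so otherwise $x_1$ would be, up to a constant, a rational combination of independent logarithmic phases. The derivation $V_j$ of the last of these would not kill $x_1$.

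(3) *Ellipticity and uniqueness are not enough.* The function $e^{|x|^2}$ is constant on the unit sphere and solves $-\Delta u+(4|x|^2+2d)u=0$.

## 4. Operator Creation on Polytopes

Let $\Omega$ be a bounded convex polytope. We consider the Dirichlet problem, and allow a separate formula for $g$ on each facet. Let $G$ be the group generated by the reflections in the facets, and let $W$ be the group of linear parts of $G$. We will repeatedly use a boundedness principle.

**(B)** If every facet reflection maps a finite set of continuous functions on $\mathbb R^d$ to itself, then these functions are bounded.

To see this, note that the sum of their absolute values is constant on the closure of each $G$-orbit. Take a point of this closure nearest to a fixed interior point of $\Omega$. It lies in $\overline\Omega$, since otherwise reflection in a separating facet would bring it closer.

### 4.1. Normal Forms for Entire Expressions

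Let $\mathcal E$ be the smallest $\mathbb C$-algebra of functions that contains the coordinates and is closed under $\exp$. Its real-valued members are the functions with entire expressions. Let $\mathcal E^+$ consist of those that can be written without $\sin$ and $\cos$, and $\mathcal E^-$ of those that can be written without $\exp$.

Since spectra are intrinsic, we now take $\Lambda=\mathcal E/\mathbb C$, with real part $\Lambda^+$ and imaginary part $\Lambda^-$. Then $V_\tau e^a=(\tau(a)+V_\tau a)e^a$, and $\operatorname{Sp}(w\circ r)=\operatorname{Sp}(w)\circ r$ for every isometry $r$.

By van den Dries [16] and Henson and Rubel [17], each $w\in\mathcal E$ is uniquely a finite sum $\sum p_ae^a$, with nonzero polynomials $p_a$ and distinct *exponents* $a\in\mathcal E$ satisfying $a(0)=0$.

Put $\mathcal E_{-1}=\mathbb C$, and let $\mathcal E_k$ be spanned by the $pe^a$ with $p$ a polynomial and $a\in\mathcal E_{k-1}$. The *depth* of a nonconstant function is the least $k$ for which it lies in $\mathcal E_k$. Uniqueness of the normal form gives $\mathcal E=\bigoplus_{k\geq0}\mathcal A_k$, where $\mathcal A_0=\mathbb C[x]$ and $\mathcal A_{k+1}$ is spanned by the $pe^a$ with $a$ of depth $k$. Each $\mathcal A_k$ is stable under differentiation, conjugation and isometries. For $a$ of depth $k$, we call its component in $\mathcal A_k$ its *top part*.

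If $a$ has depth $k$ and $\tau$ vanishes on $\mathcal E_{k-1}/\mathbb C$, then $V_\tau(pe^a)=\tau(a)pe^a$. Hence

$$\operatorname{Sp}(pe^a)\subset a+(\mathcal E_{k-1}/\mathbb C)_{\mathbb C}, \tag{4.1}$$

with equality when $k=0$ and $p\neq0$. Together with (S1), this shows that a nonzero linear form lies in $\operatorname{Sp}(w)$ if and only if it is an exponent of $w$.

### 4.2. The Created Terms

**Theorem 4.1.** *Let $u$ solve the Dirichlet problem (1.1) on a bounded convex polytope and have an entire expression.*

1. *If the data lie in $\mathcal E^+$, then $u\in\mathcal E^+$.*
2. *If the data lie in $\mathcal E^-$, then*
$$u=u_0+\sum_{\zeta\in Z}c_\zeta e^{\zeta\cdot x},$$
*where $u_0\in\mathcal E^-$, the $c_\zeta$ are constants, and $Z$ is a finite set of nonzero vectors in $\mathbb C^d$ with $\zeta\cdot\zeta=0$.*

*Proof.* Let the data lie in $\mathcal E^\epsilon$, and put $\Sigma=\operatorname{Sp}(u)\setminus\Lambda^\epsilon_{\mathbb C}$. As in Theorem 3.1, the functions $\lambda_\sigma$ and $\lambda^*_\sigma$ are null for $\lambda\in\Sigma$. By Lemma 2.4(a) they are harmonic.

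**Reflection in a facet.** Let $r$ be the reflection in the hyperplane $S$ of a facet, and put $w=u+u\circ r$. Then $\Delta w\in\mathcal E^\epsilon$, and on $S$ we have $w=2g$ and $\partial_\nu w=0$. Suppose that $\tau$ vanishes on $\Lambda^\epsilon+N$. By Lemma 2.1, $V_\tau w$ is harmonic with zero Cauchy data on $S$, so it is zero. Therefore

$$\operatorname{Sp}(u+u\circ r)\subset(\Lambda^\epsilon+N)_{\mathbb C}. \tag{4.2}$$

**The new exponents are linear.** Let $\lambda\in\Sigma$. By (S1) and (4.1), the top part of $\lambda_\sigma$ is the top part of an exponent of $u$ and is independent of $\sigma$. Call it $\lambda^\top$. It is harmonic, and modulo constants only finitely many $\lambda^\top$ occur.

Since $u=w-u\circ r$, either $\lambda\circ r\in\Sigma$ or $\lambda\in\operatorname{Sp}(w)$. In the second case, (4.2) makes $\lambda-\epsilon\lambda^*$ a nonzero element of $N_{\mathbb C}$. By (S4) we can choose $\sigma$ and additive constants so that $\lambda_\sigma$ and $\epsilon\lambda^*_\sigma$ are distinct but agree on $S$. By Lemma 2.4(b), the harmonic functions $\lambda_\sigma\circ r$ and $\epsilon\lambda^*_\sigma$ have the same Cauchy data, so they are equal. Thus $\lambda^\top\circ r=\epsilon\overline{\lambda^\top}$ modulo constants.

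In both cases $r$ preserves the finite set of functions $|\nabla\lambda^\top|$. By (B) and Liouville's theorem for bounded harmonic functions, each $\lambda^\top$ is affine. So $k=0$ in (4.1), and $\lambda$ is a linear exponent $\zeta\cdot x$ of $u$.

Let $Z$ be the set of these vectors $\zeta=\xi+i\eta$. Nullity gives $\xi\perp\eta$ and $|\xi|=|\eta|>0$. Let $h_\zeta=p_\zeta e^{\zeta\cdot x}$ be the corresponding terms of $u$. They are harmonic, because $f$ has no such exponents.

The set $Z$ lists exactly the linear exponents of $u$ outside $\Lambda^\epsilon$, so $u_0=u-\sum h_\zeta$ is real. By (S1) and the remark after (4.1), $\operatorname{Sp}(u_0)\subset\Lambda^\epsilon_{\mathbb C}$. Lemma 2.2 gives $u_0\in\mathcal E^\epsilon$.

**The amplitudes are constant.** Put $\mu=\eta/|\eta|$ if $\epsilon=+$, and $\mu=\xi/|\xi|$ if $\epsilon=-$. Call a facet *free* for $\zeta$ if its normal is $\pm\mu$. For any other facet, $\zeta\cdot x\notin(\Lambda^\epsilon+N)_{\mathbb C}$. By (4.2), $\zeta\cdot x$ is then not an exponent of $u+u\circ r$. Writing $s$ for the linear part of $r$, we obtain

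$$s\zeta\in Z\quad\text{and}\quad h_\zeta\circ r=-h_{s\zeta}\qquad\text{if the facet is not free for }\zeta. \tag{4.3}$$

Let $k$ be the degree of $p_\zeta$ in the direction $\mu$, and put $q_\zeta=\partial_\mu^kp_\zeta$. A free reflection fixes $q_\zeta$, and any other sends it to a multiple of $q_{s\zeta}$. Divide each $|q_\zeta|$ by the maximum modulus of its leading form on the unit sphere. The resulting finite set satisfies (B), so each $q_\zeta$ is constant.

For those $\zeta$ with $k\ge1$, write

$$y_\zeta=\partial_\mu^{k-1}p_\zeta/q_\zeta=\mu\cdot x+m_\zeta,\qquad\partial_\mu m_\zeta=0 .$$

A free reflection fixes $m_\zeta$, and any other sends it to $m_{s\zeta}$ plus a real constant. By (B), both $|\nabla m_\zeta|$ and $\operatorname{Im}m_\zeta$ are bounded. So $y_\zeta$ is affine with real gradient.

Harmonicity of $h_\zeta$ means that $\Delta+2\zeta\cdot\nabla$ kills $p_\zeta$, and hence kills $y_\zeta$. Thus $\nabla y_\zeta$ is orthogonal to $\xi$ and $\eta$, which contradicts $\partial_\mu y_\zeta=1$. So $k=0$ for every $\zeta$, and $p_\zeta=q_\zeta$ is a constant $c_\zeta$. This proves item 2.

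**Sines are not created.** If $\epsilon=+$, a free reflection fixes $|h_\zeta|=|c_\zeta|e^{\xi\cdot x}$, because $\xi\perp\eta$. With (4.3), principle (B) shows that these functions are bounded. Since $\xi\ne0$, the set $Z$ is empty. This proves item 1. ∎

### 4.3. Classification of the Polytopes

We say that $\Omega$ *creates exponentials* if some Dirichlet problem with data in $\mathcal E^-$ has a solution in $\mathcal E\setminus\mathcal E^-$. Below, a hyperplane counts as parallel to itself.

**Theorem 4.2.** *A bounded convex polytope in $\mathbb R^d$, $d\ge2$, creates exponentials if and only if both of the following hold.*

1. *The group $G$ is discrete.*
2. *There is a nonempty finite set $\mathcal L$ of hyperplanes such that the reflection in each facet permutes the members of $\mathcal L$ that are not parallel to that facet.*

*Proof.* **Necessity.** We use the notation of the preceding proof, with $\epsilon=-$ and $Z\ne\emptyset$. The hyperplanes $L_\zeta=\{|h_\zeta|=1\}$ have normals $\xi$, so by (4.3) they satisfy condition 2.

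For condition 1, first observe that

$$\zeta\cdot\nu\ne0\quad\text{for every }\zeta\in Z\text{ and every facet normal }\nu. \tag{4.4}$$

Otherwise the facet would not be free and its reflection would fix $h_\zeta$, contrary to (4.3).

A free reflection sends $\xi+i\eta$ to $-\xi+i\eta$. So $W$ preserves the finite set of all vectors $\pm\xi+i\eta$. The real span of all the $\xi$ and $\eta$ is therefore $W$-invariant, and each facet normal lies in it or is orthogonal to it. By (4.4) this span is $\mathbb R^d$. Hence $W$ is finite, and it remains to show that the translation subgroup $T$ of $G$ is discrete.

Suppose it is not. Then $\overline T$ contains a minimal nonzero $W$-invariant subspace $E$. Each facet normal lies in $E$ or in $E^\perp$, so $\Omega$ is a product with a factor $\Omega_E\subset E$. The reflection group $G_E$ of this factor is not discrete, and its linear part $W_E$ is irreducible.

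The group $G$ permutes the finitely many functions $\pm h_\zeta/|h_\zeta|$. So $e^{i\eta\cdot t}$ takes finitely many values for $t\in\overline T$, and every $\eta$ is orthogonal to $E$. The roots of $W_E$ are the $W_E$-images of the facet normals in $E$. By (4.4), no $\xi$ is orthogonal to any of them.

On the other hand, some $\xi$ is parallel to a root. Otherwise no facet of $\Omega_E$ would be free for any $\zeta$, and $G_E$ would permute the unbounded functions $|h_\zeta|$ on $E$, contrary to (B). Thus $W_E$ has a root that is orthogonal to no root.

This is impossible in rank at least three. A connected Coxeter diagram of finite type is a tree with at most one label above $3$ [18, Ch. VI, §4]. Our root is conjugate to a simple root, which must be adjacent to all the others. It is then conjugate to a leaf through an edge labeled $3$, and that leaf is orthogonal to another leaf.

In rank one, $\Omega_E$ is an interval and $G_E$ is discrete. In a dihedral group of order $2m$ with $m$ even, every root has an orthogonal root. So $\Omega_E$ is a polygon, and $W_E$ is dihedral of order $2m$ with $m$ odd.

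The $m$ root directions are conjugate, so each is the direction of some $\xi$. For each root direction, average the parallel lines $L_\zeta\cap E$ over the $\zeta$ whose $\xi$ has that direction. This gives $m$ lines. The reflection $r_j$ in side $j$ permutes all of them except the line $\ell_j$ parallel to that side. Let $\delta_j$ be the distance between $\ell_j$ and the side.

Suppose that the lines of sides $j$ and $k$ meet at a point. The rotation $r_jr_k$ has odd order, so some word in $r_j,r_k$ carries the direction of side $j$ to that of side $k$. A shortest such word never reflects a line in an axis parallel to it, so it carries $\ell_j$ to $\ell_k$. It also fixes the meeting point, so $\delta_j=\delta_k$. Parallel sides can be compared through a third side, so all $\delta_j$ equal one number $\delta$.

Consequently $G_E$ permutes the lines that are parallel to one of our $m$ lines at a distance in $2\delta\mathbb Z$ from it. The translations preserving this family form a discrete group. So $G_E$ is discrete, a contradiction.

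**Sufficiency.** The discrete group $G$ is generated by reflections, and it is cocompact by the proof of (B). With the origin at a special point, $G=T\rtimes W$, where $T$ is a lattice and $W$ is finite [18, Ch. V, §3].

Some member of $\mathcal L$ is parallel to a facet, since otherwise the distances to the members of $\mathcal L$ would violate (B). Let $\nu_0$ be the normal of that facet, and let $s_0\in W$ be its linear reflection.

The lattice $T^*=\{\eta:\eta\cdot T\subset2\pi\mathbb Z\}$ is $W$-invariant, and its subgroup $(1+s_0)T^*$ spans $\nu_0^\perp$. Only $1$ and $s_0$ fix this hyperplane pointwise. We can therefore choose a nonzero $\eta\in T^*\cap\nu_0^\perp$ that is fixed by no other element of $W$.

For $\gamma\in W$ and a hyperplane $L\perp\gamma\nu_0$, let $X_{\gamma,L}$ be the signed distance to $L$ with gradient $\gamma\nu_0$. Define

$$h(x)=\sum_{\gamma\in W}\ \sum_{L\in\mathcal L,\ L\perp\gamma\nu_0}\det(\gamma)\,\exp\big(|\eta|X_{\gamma,L}(x)+i\,\gamma\eta\cdot x\big).$$

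Every term is harmonic. The vectors $\gamma(|\eta|\nu_0+i\eta)$ are distinct, and terms with the same $\gamma$ are positive multiples of one another. Hence $(|\eta|\nu_0+i\eta)\cdot x$ is an exponent of $h$. So $\operatorname{Re}h$ or $\operatorname{Im}h$ lies outside $\mathcal E^-$.

Fix a facet, with reflection $rx=sx+t$, where $t\in T$. If $L$ is not parallel to the facet, composition with $r$ turns the term $(\gamma,L)$ into minus the term $(s\gamma,rL)$. The sum of these terms therefore vanishes on the facet. In each remaining term, $X_{\gamma,L}$ is constant on the facet. Thus $h$ agrees with a trigonometric polynomial on every facet, and both $\operatorname{Re}h$ and $\operatorname{Im}h$ have data in $\mathcal E^-$. ∎

The criterion is easy to apply, and neither of its conditions implies the other.

(1) *Every alcove creates exponentials.* An alcove is a cell cut out by the mirrors of a discrete cocompact reflection group, such as a box or an equilateral triangle. For each mirror direction, take the slab between consecutive mirrors that contains $\Omega$, and let $\mathcal L$ consist of the midplanes of these slabs. Adjacent alcoves lie in the same slabs, except for the one parallel to their common facet. This gives condition 2.

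(2) *The regular hexagon does not, although its group is discrete.* Every line is oblique to some pair of opposite sides. The two reflections in these sides would generate infinitely many translates of it, so condition 2 fails. The regular tetrahedron fails condition 1, since its dihedral angle is an irrational multiple of $\pi$.

(3) *The answer can depend on arithmetic.* For $0<c<1$, the trapezoid $\{0<x_2<c,\ x_2<x_1<1\}$ satisfies condition 2 with $\mathcal L$ the two coordinate axes. Its group is discrete exactly when $c$ is rational. It therefore creates exponentials exactly when $c$ is rational.

## 5. Conclusions

Whether the operator library for a Poisson problem can be pruned from its data depends on the geometry. For the library $\{+,-,\times,\exp,\sin,\cos\}$, our results give exact rules.

- On a domain with connected analytic boundary, a family missing from $f$, $g$ and the boundary equation may be dropped.
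- For the Dirichlet problem on a convex polytope, missing sines and cosines may always be dropped.
- A missing exponential may always be dropped exactly on the polytopes that fail the criterion of Theorem 4.2.

As in the question posed in [1], we assume that a closed-form solution exists, and we require its expression to be nonsingular on $\overline\Omega$. We do not bound the size of the pruned expression. Polytopes with the full library, and domains with both corners and curved faces, are not covered.
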